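\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\LN}{\mathcal{L}^{\mathcal{N}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemm}{Lemma}
\newtheoremstyle{dotless}{}{}{}{}{\bfseries}{}{ }{}
\theoremstyle{dotless}
\newtheorem{assa}{}
\renewcommand{\theassa}{(A\arabic{assa})}

\begin{document}

\title{On the direction and size of the bias of Gaussian likelihood scoring in linear causal models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
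For data from a linear structural equation model, Gaussian likelihood scoring with nonparametric regression is known to rate every order of the variables at least as well as the true graph. We determine exactly which orders tie. For weak effects and regular non-Gaussian errors, we show on every graph that each reversed edge is rewarded, so that the score selects an anti-causal order. For random graphs of growing degree, we show that almost every order gains, to leading order, the total negentropy of the errors, which is the most that is possible.
\end{abstract}

\section{Introduction}
We study the recovery of a directed acyclic graph (DAG) $G^0$ from the distribution of random variables that follow the linear model
\begin{equation}\label{eq:lin}
X_j \leftarrow \sum_{k<j}\beta_{jk}X_k+\cE_j, \qquad j=1,\ldots,p.
\end{equation}
The errors are independent and centered, with variances $s_j^2\in(0,\infty)$, and $G^0$ has the edge $k\to j$ if and only if $\beta_{jk}\neq0$. The labels follow a causal order only for notational convenience. With non-Gaussian errors, $G^0$ is identifiable \citep{shimizu}.

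An analyst who does not know that the model is linear may use nonparametric regression and compare graphs by their Gaussian likelihood, as in \citet{cam}. The population score of a DAG $G$ with parent sets $\text{PA}^G(j)$ is
\[
\LN(G)=-\sum_{j=1}^p\log\sigma_j^G-\frac p2\log(2\pi e), \qquad (\sigma_j^G)^2=\EE\big[\Var\big(X_j\mid X_{\text{PA}^G(j)}\big)\big].
\]
For a permutation $\pi$, let $G^\pi$ be the complete DAG with order $\pi(1),\ldots,\pi(p)$, and define the gap
\[
\Delta_\pi=\LN(G^0)-\LN(G^\pi)=\sum_{j=1}^p\big(\log\sigma_j^{G^\pi}-\log s_j\big).
\]
Adding edges never lowers the score, so maximizing it over DAGs amounts to minimizing $\Delta_\pi$.

\citet[Theorem 1]{pitfalls} prove that $\Delta_\pi\le0$ for all $\pi$, with strict inequality if some conditional mean in $G^\pi$ is nonlinear. They leave the exceptions unspecified and evaluate the gap in bivariate examples. Further failures under misspecified errors are reported by \citet{montagna}, \citet{sun} and \citet{klippert}, while \citet{trees} bound the gap for directed trees. To our knowledge, it has remained open when the inequality is strict, which order is selected, and how large the gap is in a general graph.

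We address the three questions in turn. Theorem \ref{theo:ties} characterizes $\Delta_\pi=0$ without any assumption beyond \eqref{eq:lin}. Theorem \ref{theo:weak} gives $\Delta_\pi$ for weak effects, uniformly over dimensions, graphs and orders, and implies that the score reverses the edges of $G^0$. Theorem \ref{theo:strong} gives $\Delta_\pi$ for large random graphs, where it reaches the information-theoretic limit. Throughout, we use the standardized errors and coefficients
\[
\xi_j=\cE_j/s_j, \qquad b_{jk}=\beta_{jk}s_k/s_j, \qquad B=(b_{jk}).
\]
All proofs are in Appendix \ref{app}.

\section{Ties with the true graph}\label{sec:ties}
Let $U$ and $\tilde U$ be independent and centered, with variances $a,\tilde a\in(0,\infty)$ and characteristic functions $\phi,\tilde\phi$. We call them \emph{matched} if $\EE[U\mid U+\tilde U]$ is linear, that is, if
\begin{equation}\label{eq:match}
\EE\big[U/a-\tilde U/\tilde a\mid U+\tilde U\big]=0, \quad\text{or equivalently}\quad \tilde a\,\phi'\tilde\phi=a\,\phi\,\tilde\phi' \ \text{ on } \RR.
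\end{equation}
This condition is classical \citep{klr,akyol}. It forces $(\log\phi)/a=(\log\tilde\phi)/\tilde a$ near zero, so a Gaussian variable is matched with all Gaussian variables and with no others. An edge $k\to j$ is matched if $\beta_{jk}\cE_k$ and $\cE_j$ are.

We call a node $k$ \emph{removable} if one of the following holds.
\begin{enumerate}
\item[(i)] It has no child.
\item[(ii)] It has exactly one child, and the edge to that child is matched.
\item[(iii)] Its error and the errors of all its children are Gaussian.
\end{enumerate}
If $k$ is removable, the other variables again follow a model \eqref{eq:lin} with independent errors; see Lemma \ref{lem:one}. \emph{Removing} $k$ means passing to this model. In case (ii), for instance, the child $j$ gets the coefficients $\beta_{jl}+\beta_{jk}\beta_{kl}$ and the error $\cE_j+\beta_{jk}\cE_k$.

\begin{theo}\label{theo:ties}
Assume model \eqref{eq:lin}.
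\begin{enumerate}
\item[(a)] $\Delta_\pi=0$ if and only if $\pi(p),\pi(p-1),\ldots,\pi(1)$ can be removed one after another. Otherwise, $\Delta_\pi<0$.
\item[(b)] $G^0$ maximizes $\LN$ if and only if each connected component of $G^0$ has one of two properties: all its errors are Gaussian, or all its nodes have at most one child and all its edges are matched.
\end{enumerate}
\end{theo}

That is, one node with two children and one non-Gaussian error anywhere in the same component suffice for the true graph to lose. This holds for all nonzero values of the edge coefficients, and it needs no density, higher moment or faithfulness. Also, if no edge is matched, only removals of type (i) are ever possible, so every order that contradicts $G^0$ scores strictly better than $G^0$.

Case (iii), and case (ii) with identical distributions, appear in \citet[Section 2.2]{ancestor} as the only examples known to those authors in which an ancestor escapes their method. Lemma \ref{lem:one} shows that (i)--(iii) are all the cases in which a variable has a linear regression on the others. Its core is the Kagan--Linnik--Rao characterization of the normal law \citep{klr}. \citet{mesters} show that mean independence of linear residuals identifies the order for generic models, whereas Theorem \ref{theo:ties} lists the exceptions for the Gaussian score.

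\subsection{Illustrative examples}
Let $X_2\leftarrow\beta X_1+\cE_2$ with $X_1$ non-Gaussian. Then at most two nonzero values of $\beta$ give a tie. Indeed, ties at $\beta$ and $r\beta$ with $0<|r|<1$ give $\log\phi(t)=r^{-2n}\log\phi(r^nt)$ near zero for the characteristic function of $X_1$, and $n\to\infty$ shows that $X_1$ is Gaussian. The two ties found for uniform errors by \citet[Proposition 1]{pitfalls} are thus the most that can occur. Ties do not require equal distributions: centered gamma variables with a common scale are matched, whatever their shapes.

Next, take three variables with i.i.d.\ non-Gaussian errors and unit coefficients. For the chain $1\to2\to3$ and the collider $1\to3\leftarrow2$, all six orders tie. For the fork $2\leftarrow1\to3$, exactly the two orders that put the common cause last beat the truth.

\section{Weak causal effects}\label{sec:weak}
We now ask which order wins. We measure the strength of the effects by the operator norm
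\[
\theta=\big\|(|b_{jk}|)_{j,k}\big\|.
\]
It is at most the largest sum of the $|b_{jk}|$ over the edges at one node. We need some regularity.

\begin{assa}\label{ass:reg}
The laws of the $\xi_j$ belong to a fixed finite set. Each has a finite fourth moment and a density $f$ that is absolutely continuous on $\RR$, positive on an open interval and zero elsewhere. The functions $\rho=-f'/f$ and $\kappa(x)=f(x)^{-1}\int_x^\infty yf(y)\,dy$ are square integrable under $f$.
\end{assa}

This covers Laplace and logistic laws, finite Gaussian mixtures, gamma laws with shape above two, and Student laws with more than four degrees of freedom. Let $I_j=\EE[\rho_j(\xi_j)^2]$ be the Fisher information of $\xi_j$. By the Cram\'er--Rao inequality, $I_j\ge1$, with equality only for the Gaussian law. We say that $\pi$ \emph{reverses} the edge $k\to j$ if it places $j$ before $k$, and we write $\mathcal R(\pi)$ for the set of reversed edges.

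\begin{theo}\label{theo:weak}
Assume model \eqref{eq:lin} and \ref{ass:reg}. There are $\theta_0>0$ and a function $\omega$ with $\omega(\theta)\to0$ as $\theta\to0$, both depending only on the set of error laws, such that for every $p$, every $B$ with $\theta\le\theta_0$ and every $\pi$,
\[
\Big|\Delta_\pi+\frac12\sum_{(k\to j)\in\mathcal R(\pi)}b_{jk}^2\,(I_j-1)\Big|\le\omega(\theta)\sum_{(k\to j)\in\mathcal R(\pi)}b_{jk}^2 .
\]
\end{theo}

That is, to leading order, each edge carries a reward $b_{jk}^2(I_j-1)/2$ which an order collects by reversing it. The reward does not depend on the rest of the graph. The order $p,\ldots,1$ collects all rewards, and this determines what the score selects.

\begin{cor}\label{cor:rev}
In the setting of Theorem \ref{theo:weak}, let all errors be non-Gaussian and let $\hat G$ maximize $\LN$. Then every causal order of $\hat G$ reverses all edges of $G^0$, except for a set carrying at most a fraction $4\omega(\theta)/\min_j(I_j-1)$ of the total reward.

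In particular, fix any such model and multiply its coefficients by a sufficiently small nonzero factor. Then, for every edge $k\to j$ of $G^0$, node $j$ is an ancestor of $k$ in $\hat G$.
\end{cor}

The reversal includes the edges of v-structures, which Gaussian scoring with linear regression orients correctly under faithfulness. Finite Fisher information cannot simply be dropped from Theorem \ref{theo:weak}: for uniform errors, the bivariate gap is of order $|\beta|$ \citep[Proposition 1]{pitfalls}.

The role of Fisher information for weak signals is familiar from channels of fixed dimension \citep{prelov}, and \citet{shah} expand a correctly specified linear prediction risk in a weak edge. In Theorem \ref{theo:weak}, the regression is unrestricted, $\theta_0$ does not shrink with $p$, and the remainder involves only the reversed edges.

\section{Beyond weak causal effects}\label{sec:strong}
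The rewards cannot keep adding up as the effects grow. Let $h$ denote differential entropy. The negentropy $D_j=\frac12\log(2\pi e)-h(\xi_j)\in[0,\infty]$ is the Kullback--Leibler divergence of $\xi_j$ from $\mathcal N(0,1)$.

\begin{prop}\label{prop:bound}
In model \eqref{eq:lin}, $\Delta_\pi\ge-\sum_jD_j$ for every $\pi$. The inequality is strict if $0<\sum_jD_j<\infty$.
\end{prop}

The bound comes from the entropy argument that \citet{kanter} and \citet{shepp} use for predicting moving averages. Our point is that typical orders in typical large models attain it to leading order. We draw the coefficients at random and evaluate the population gap for each realization. Probabilities and expectations in this section refer to this draw and to the order.

\begin{assa}\label{ass:coef}
The $b_{jk}$, $k<j$, are independent and centered. For a constant $c_0\in(0,1]$ and some $\tau=\tau_p\to\infty$,
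\[
c_0\tau^2/p\le\EE[b_{jk}^2]\le\tau^2/p \qquad\text{and}\qquad \max_{k<j}\EE[b_{jk}^4]=o(\tau^4/p).
\]
\end{assa}

\begin{assa}\label{ass:order}
The order $\pi$ is independent of $B$. If $n_k$ is the number of nodes $i>k$ that $\pi$ places before $k$, then
\[
\lim_{\eta\downarrow0}\ \limsup_{p\to\infty}\ \frac1p\sum_{k=1}^p\PP(n_k<\eta p)=0 .
\]
\end{assa}

The main example of \ref{ass:coef} is the usual Erd\H{o}s--R\'enyi simulation design. Each edge is present with probability $d/p$, its weight comes from a fixed nondegenerate centered law with a fourth moment, and the $s_j$ are bounded away from $0$ and $\infty$. Then \ref{ass:coef} holds with $\tau^2\asymp d$ as soon as $d\to\infty$, however slowly. Assumption \ref{ass:order} holds for the order $p,\ldots,1$, where $n_k=p-k$. It also holds for a uniformly random order, where $n_k$ is uniform on $\{0,\ldots,p-k\}$.

\begin{theo}\label{theo:strong}
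Assume model \eqref{eq:lin}, \ref{ass:coef} and \ref{ass:order}, and let the laws of the $\xi_j$ belong to a fixed finite set. If all $D_j$ are finite, then
\[
\EE\Big|\Delta_\pi+\sum_{j=1}^pD_j\Big|=o(p).
\]
If the fraction of infinite $D_j$ is bounded away from zero, then $\Delta_\pi/p\to-\infty$ in probability.
\end{theo}

The errors need only finite variances, and \ref{ass:reg} is not assumed. For uniform errors, for example, $\exp(2\Delta_\pi/p)\to6/(\pi e)\approx0.70$. In the Erd\H{o}s--R\'enyi design with non-Gaussian errors and finite $D_j$, the condition $d\to\infty$ is also necessary. If $d$ stays bounded, a positive expected fraction of the nodes is isolated. These nodes do not affect $\Delta_\pi$, and Proposition \ref{prop:bound} applied to the others shows that $\EE[\Delta_\pi+\sum_jD_j]$ is of order $p$.

To interpret the limit, let $\mathcal L(G^0)=-\sum_jh(\cE_j)$ be the expected log-likelihood of the true model with the true error densities. Then
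\[
\mathcal L(G^0)-\LN(G^\pi)=\Delta_\pi+\sum_jD_j .
\]
Thus, per variable, a random order with Gaussian errors asymptotically fits as well as the true order with the true errors.

Related conditional central limit theorems concern independent Gaussian projections \citep{reeves} and the iterated Hadamard transform \citep{ma}. They do not cover the present projections, which arise from permuting a triangular and possibly very sparse system. Our proof borrows from Bayesian inference the idea of obtaining concentration through a small perturbation and convexity; see \citet{barbier}.

\section{Heteroskedastic fitting}
\citet{pitfalls} also consider fitting conditional variances. The gap then becomes
\[
\Delta_\pi^{\mathrm{het}}=\sum_{j=1}^p\Big(\frac12\EE\big[\log\Var\big(X_j\mid X_{\text{PA}^{G^\pi}(j)}\big)\big]-\log s_j\Big).
\]

\begin{prop}\label{prop:het}
In model \eqref{eq:lin}, $-\sum_jD_j\le\Delta_\pi^{\mathrm{het}}\le\Delta_\pi$, so Theorem \ref{theo:strong} also holds for $\Delta_\pi^{\mathrm{het}}$. Moreover, $\Delta_\pi^{\mathrm{het}}=0$ if and only if $\pi(p),\ldots,\pi(1)$ can be removed one after another using only (i) and (iii).
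\end{prop}

Hence, if no edge joins two nodes with Gaussian errors, every order that contradicts $G^0$ strictly beats it, without exception.

\section{Discussion}
In a linear model, the true graph maximizes the nonparametric Gaussian score only if its non-Gaussian components are trees directed towards a single sink, with every edge matched. For weak effects and regular non-Gaussian errors, the score is systematically anti-causal. In large random graphs of growing degree, nonlinear regression in a wrong order recovers almost all the likelihood lost by assuming Gaussian errors.

All our statements concern population scores, and we do not quantify the sample size at which a given regression method shows these gaps. We also do not evaluate the gap for moderate effects on graphs of bounded degree, where only Theorem \ref{theo:ties} and Propositions \ref{prop:bound} and \ref{prop:het} apply.

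\begin{thebibliography}{99}
\bibitem[Akyol et al.(2012)]{akyol} Akyol, E., Viswanatha, K., and Rose, K. (2012). On conditions for linearity of optimal estimation. \emph{IEEE Trans. Inf. Theory}, 58:3497--3508.
\bibitem[Bai and Silverstein(2010)]{bai} Bai, Z. and Silverstein, J. W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer.
\bibitem[Barbier and Macris(2019)]{barbier} Barbier, J. and Macris, N. (2019). The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Relat. Fields}, 174:1133--1185.
\bibitem[Boucheron et al.(2013)]{blm} Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[B\"uhlmann et al.(2014)]{cam} B\"uhlmann, P., Peters, J., and Ernest, J. (2014). CAM: Causal additive models, high-dimensional order search and penalized regression. \emph{Ann. Statist.}, 42:2526--2556.
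\bibitem[Jakobsen et al.(2022)]{trees} Jakobsen, M. E., Shah, R. D., B\"uhlmann, P., and Peters, J. (2022). Structure learning for directed trees. \emph{J. Mach. Learn. Res.}, 23.
\bibitem[Kagan et al.(1973)]{klr} Kagan, A. M., Linnik, Yu. V., and Rao, C. R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.
\bibitem[Kanter(1979)]{kanter} Kanter, M. (1979). Lower bounds for nonlinear prediction error in moving average processes. \emph{Ann. Probab.}, 7:128--138.
\bibitem[Klippert and Marx(2025)]{klippert} Klippert, D. and Marx, A. (2025). Skewness-robust causal discovery in location-scale noise models. arXiv:2511.14441.
\bibitem[Ma et al.(2024)]{ma} Ma, Z.-M., Yao, L.-Q., Yuan, S., and Zhang, H.-Z. (2024). Entropic conditional central limit theorem and Hadamard compression. arXiv:2401.11383.
\bibitem[McKean(1966)]{mckean} McKean, H. P. (1966). Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. \emph{Arch. Ration. Mech. Anal.}, 21:343--367.
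\bibitem[Mesters et al.(2026)]{mesters} Mesters, G., Ribot, A., Seigal, A., and Zwiernik, P. (2026). Causal discovery under mean independence and linearity. arXiv:2605.04381.
\bibitem[Montagna et al.(2023)]{montagna} Montagna, F., Noceti, N., Rosasco, L., Zhang, K., and Locatello, F. (2023). Causal discovery with score matching on additive models with arbitrary noise. arXiv:2304.03265.
\bibitem[Prelov and van der Meulen(1993)]{prelov} Prelov, V. V. and van der Meulen, E. C. (1993). An asymptotic expression for the information and capacity of a multidimensional channel with weak input signals. \emph{IEEE Trans. Inf. Theory}, 39:1728--1735.
\bibitem[Reeves(2017)]{reeves} Reeves, G. (2017). Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.
\bibitem[Schultheiss and B\"uhlmann(2023a)]{pitfalls} Schultheiss, C. and B\"uhlmann, P. (2023a). On the pitfalls of Gaussian likelihood scoring for causal discovery. \emph{J. Causal Inference}, 11. arXiv:2210.11104.
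\bibitem[Schultheiss and B\"uhlmann(2023b)]{ancestor} Schultheiss, C. and B\"uhlmann, P. (2023b). Ancestor regression in linear structural equation models. \emph{Biometrika}, 110. arXiv:2205.08925.
\bibitem[Shah et al.(2026)]{shah} Shah, U., Birmpa, P., and Morrison, R. (2026). Learning non-Gaussian SEMs with conditional risk, and why the direction of recursion matters. arXiv:2610.14246.
\bibitem[Shepp et al.(1980)]{shepp} Shepp, L. A., Slepian, D., and Wyner, A. D. (1980). On prediction of moving-average processes. \emph{Bell Syst. Tech. J.}, 59:367--415.
\bibitem[Shimizu et al.(2006)]{shimizu} Shimizu, S., Hoyer, P. O., Hyv\"arinen, A., and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. \emph{J. Mach. Learn. Res.}, 7:2003--2030.
\bibitem[Stam(1959)]{stam} Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Inform. Control}, 2:101--112.
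\bibitem[Stein(1986)]{stein} Stein, C. (1986). \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics.
\bibitem[Sun and Schulte(2023)]{sun} Sun, X. and Schulte, O. (2023). Cause-effect inference in location-scale noise models: maximum likelihood vs.\ independence testing. arXiv:2301.12930.
\end{thebibliography}

\newpage
\appendix
\allowdisplaybreaks
\section{Proofs}\label{app}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and $e_i$ for the unit vectors. We use the Efron--Stein inequality \citep[Theorem 3.1]{blm}: a function $F$ of independent variables satisfies $\Var(F)\le\sum_i\EE[(F-F^{(i)})^2]$ whenever $F^{(i)}$ does not depend on the $i$th variable.

Rescaling the variables does not change $\Delta_\pi$, so we may take $s_j=1$ and $\xi=(\Id-B)X$. Let $Z_j$ be the standardized residual of the \emph{linear} regression of $X_{\pi(j)}$ on $X_{\pi(1)},\ldots,X_{\pi(j-1)}$. Then $Z=Q\xi$ for an orthogonal matrix $Q$ with rows $q_j^\top$. For every order, the product of the linear residual variances is $\det\Cov(X)$. As in \citet{pitfalls}, it follows that
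\begin{equation}\label{eq:v}
\Delta_\pi=\frac12\sum_{j=1}^p\log v_j, \qquad v_j=\EE[\Var(Z_j\mid Z_{<j})]\in[0,1].
\end{equation}
Here $v_j=1$ if and only if the conditional mean of $X_{\pi(j)}$ given its predecessors is linear.

\subsection{Proof of Theorem \ref{theo:ties}}
\begin{lemm}\label{lem:one}
The conditional mean $\EE[X_k\mid X_{-k}]$ is linear if and only if $k$ is removable. In that case, $X_{-k}$ follows a model \eqref{eq:lin} with independent errors.
\end{lemm}

\begin{proof}
Substituting the equation for $X_k$ into the others gives
\begin{equation}\label{eq:sub}
X_j=\sum_{l<j,\ l\ne k}(\beta_{jl}+\beta_{jk}\beta_{kl})X_l+(\cE_j+\beta_{jk}\cE_k), \qquad j\ne k.
\end{equation}
So $X_{-k}$ is an invertible linear function of the new errors $\cE_j+\beta_{jk}\cE_k$. Let $\mathcal C$ consist of $k$ and its children. Put $U_k=\cE_k$, and $U_j=-\cE_j/\beta_{jk}$ for each child $j$. Let $U_i$ have variance $a_i$ and characteristic function $\phi_i$. Knowing $X_{-k}$ amounts to knowing the differences $U_k-U_j$ and the errors outside $\mathcal C$. The variable $R=\sum_{i\in\mathcal C}U_i/a_i$ is uncorrelated with all of these, so it is a nonzero multiple of the linear residual of $X_k$. Linearity is therefore equivalent to
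\begin{equation}\label{eq:R}
\EE\big[R\mid U_k-U_j,\ j\in\mathcal C\big]=0 .
\end{equation}
Without children, this holds. With one child, it is \eqref{eq:match} for $U_k$ and $-U_j$, which says that the edge is matched. If all $U_i$ are Gaussian, it holds because $R$ is independent of the differences.

Now suppose that $|\mathcal C|\ge3$ and \eqref{eq:R} holds. Then $\EE[R\exp(\mathrm i\sum_lt_lU_l)]=0$ whenever $\sum_lt_l=0$. Near zero, $g_l=\phi_l'/(a_l\phi_l)$ is continuously differentiable, with $g_l'(0)=-1$. Dividing by $\prod_l\phi_l(t_l)$ gives $\sum_lg_l(t_l)=0$ for small $t$ with $\sum_lt_l=0$. Differentiating along $e_i-e_l$ yields $g_i'(t_i)=g_l'(t_l)$. A third coordinate can absorb the constraint, so we may take $t_l=0$ with $t_i$ arbitrary and small. Hence $g_i'=-1$ and $\phi_i(t)=\exp(-a_it^2/2)$ near zero. The Gaussian law is determined by its moments, so (iii) holds.

In cases (i) and (ii), the errors in \eqref{eq:sub} are independent. In case (iii), the new errors of the children are jointly Gaussian and independent of the others. Replace each by its linear residual on the new errors of the children with smaller labels. The subtracted terms are linear functions of variables with smaller labels, so we obtain the form \eqref{eq:lin} with independent errors.
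\end{proof}

By \eqref{eq:v}, $\Delta_\pi=0$ if and only if all $v_j=1$. By Lemma \ref{lem:one}, $v_p=1$ if and only if $\pi(p)$ is removable. The other $v_j$ depend only on the law of $X_{-\pi(p)}$, so (a) follows by induction.

For (b), note that $G^0$ is a maximizer if and only if $\Delta_\pi=0$ for all $\pi$. In that case every node is removable, as any node can be put last. The two errors at each edge are then both Gaussian or both non-Gaussian, and the same follows for each component. In a non-Gaussian component, every node must satisfy (i) or (ii). This proves necessity.

For sufficiency, we can treat the independent components separately. The Gaussian case is clear. A connected DAG in which each node has at most one child is a tree directed towards one sink. Let $w_i\ne0$ be the product of the coefficients on the path from $i$ to the sink, and put $U_i=w_i\cE_i$ and $a_i=\Var(U_i)$. Adjacent $U_i$ are matched, and $w_jX_j$ is the sum of the $U_i$ over $j$ and its ancestors.

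Given a set $S$, assign each node $i$ to the first node of $S$ on its path to the sink, starting with $i$ itself, if there is one. This gives disjoint connected blocks, and $X_S$ is an invertible linear function of the block sums of the $U_i$. For adjacent $i,l$ in one block, \eqref{eq:match} and independence give $\EE[U_i/a_i-U_l/a_l\mid X_S]=0$. So $\EE[U_i\mid X_S]/a_i$ is the same throughout a block, and summing shows that it is a multiple of the block sum. Unassigned $U_i$ are independent of $X_S$. Hence all conditional means are linear. \qed

\subsection{Proof of Theorem \ref{theo:weak} and Corollary \ref{cor:rev}}
Here, constants $C$ depend only on the set of error laws, and constants $C_\delta$ also on $\delta$. We write $\rho_i$ for $\rho_i(\xi_i)$ and $\kappa_i$ for $\kappa_i(\xi_i)$. Then $\EE[\rho_i]=0$ and $\EE[\kappa_i]=1$. For bounded smooth $m$ with bounded derivative, integration by parts \citep{stein} gives
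\begin{equation}\label{eq:ibp}
\EE[\xi_im(\xi_i)]=\EE[\kappa_im'(\xi_i)], \qquad \EE[m'(\xi_i)]=\EE[\rho_im(\xi_i)].
\end{equation}

\begin{lemm}\label{lem:channel}
Let $S$ and $U$ be disjoint sets of nodes and $Y=\xi_S+w\xi_U$, where $\|w\|\le2\theta\le1$. Write $\Pi=\EE[\,\cdot\mid Y]$. Then, for $r\in\RR^U$, $k\in U$ and $z=we_k$,
\[
\|\Pi(r^\top\xi_U)\|_2\le C\theta|r|, \qquad \|\Pi\xi_k-z^\top\rho_S\|_2\le\omega_0(\theta)|z|,
\]
where $\omega_0$ depends only on the set of error laws and $\omega_0(\theta)\to0$ as $\theta\to0$.
\end{lemm}

\begin{proof}
Let $m$ be smooth with compact support and $l\in U$. Apply the first identity in \eqref{eq:ibp} to $\xi_l$, and then the second to each $\xi_i$ with $i\in S$:
\[
\EE[\xi_lm(Y)]=\EE\Big[\kappa_l\sum_{i\in S}w_{il}\,\partial_im(Y)\Big]=\EE\big[\kappa_l\,(we_l)^\top\rho_S\;m(Y)\big].
\]
Hence
\begin{equation}\label{eq:exact}
\Pi\xi_l=\Pi\big(\kappa_l\,(we_l)^\top\rho_S\big).
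\end{equation}
With $\tilde r_l=r_l\kappa_l$, we get $\Pi(r^\top\xi_U)=\Pi((w\tilde r)^\top\rho_S)$. Since $\tilde r$ is independent of $\rho_S$, the second moment of $(w\tilde r)^\top\rho_S$ is at most $\max_iI_i\,\|w\|^2\,\EE|\tilde r|^2\le C\theta^2|r|^2$. This is the first claim.

Fix $\delta\in(0,1)$. Approximate each $\rho_i$ within $\delta$ in $L^2$ by a centered $g_i=g_i(\xi_i)$ that is smooth and bounded with two bounded derivatives. Approximate $\kappa_k-1$ within $\delta$ by a centered bounded $\alpha(\xi_k)$ supported in a compact subinterval of $\{f_k>0\}$. By \eqref{eq:exact} and independence,
\begin{equation}\label{eq:split}
\|\Pi\xi_k-z^\top\rho_S\|_2\le C\delta|z|+\|\Pi(\alpha(\xi_k)\,z^\top g)\|_2+\|z^\top g-\Pi(z^\top g)\|_2 .
\end{equation}

The function $\chi(x)=f_k(x)^{-1}\int_x^\infty\alpha f_k$ is bounded, and the first identity in \eqref{eq:ibp} holds with $(\alpha,\chi)$ in place of $(\xi_k,\kappa_k)$. Repeating the two integrations by parts gives
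\[
\Pi(\alpha(\xi_k)\,z^\top g)=\Pi\Big(\chi(\xi_k)\Big\{(z^\top g)(z^\top\rho_S)-\sum_iz_i^2g_i'\Big\}\Big).
\]
The expression in braces has $L^2$ norm at most $C_\delta|z|^2$. This is immediate for the diagonal terms, and the terms $z_iz_lg_i\rho_l$ with $i\ne l$ are orthogonal for different sets $\{i,l\}$. As $|z|\le2\theta$, the second term in \eqref{eq:split} is at most $C_\delta\theta|z|$.

The last term in \eqref{eq:split} is at most the standard deviation of $A=\sum_iz_i\{g_i(Y_i)-g_i(\xi_i)\}$. Given $\xi_U$, the summands are independent, so
\[
\EE[\Var(A\mid\xi_U)]\le C_\delta\sum_iz_i^2\,\EE[(w\xi_U)_i^2]\le C_\delta\theta^2|z|^2 .
\]
The function $F(\xi_U)=\EE[A\mid\xi_U]$ satisfies $|\nabla F|\le C_\delta\theta|z|$ and $|\partial_l^2F|\le K_l:=C_\delta\sum_i|z_i|w_{il}^2$. By Cauchy--Schwarz, $\sum_lK_l^2\le C_\delta\theta^4|z|^2$. Let $\xi^{(l)}$ be $\xi_U$ with its $l$th entry set to zero. Taylor's formula and the independence of $\xi_l$ and $\xi^{(l)}$ give
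\[
\|F(\xi_U)-F(\xi^{(l)})\|_2\le\|\partial_lF(\xi^{(l)})\|_2+K_l\|\xi_l^2\|_2\le\|\partial_lF(\xi_U)\|_2+CK_l .
\]
By Efron--Stein, $\Var(F)\le C_\delta\theta^2|z|^2$. Thus \eqref{eq:split} is at most $(C\delta+C_\delta\theta)|z|$, and we take the infimum over $\delta$.
\end{proof}

Let $\theta\le1/2$, and let $B^-$ be $B$ with all entries outside $\mathcal R(\pi)$ set to zero. Fix a node $k=\pi(j)$. Let $S$ be the set of its predecessors in $\pi$ and $U\ni k$ the complement. Solving the equations for $X_U$ gives $X_U=(\Id-B_{UU})^{-1}(B_{US}X_S+\xi_U)$. Consequently,
\[
Y:=\xi_S+w\xi_U=(\Id-B_{SS}-wB_{US})X_S, \qquad w=B_{SU}(\Id-B_{UU})^{-1}, \qquad \|w\|\le2\theta .
\]
The matrix in front of $X_S$ is a Schur complement in $\Id-B$ and hence invertible. Up to a linear function of $Y$, we have $X_k=a^\top\xi_U$, where $a^\top=e_k^\top(\Id-B_{UU})^{-1}$. Put $r_k=a-e_k$ and $z_k=we_k$, and pad these vectors with zeros to length $p$.

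Row $k$ of $B_{UU}$ is row $k$ of $B^-$, so $|r_k|\le2|e_k^\top B^-|$. Further,
\[
z_k=B^-e_k+B_{SU}\sum_{n\ge1}B_{UU}^ne_k ,
\]
and every nonzero entry of $B_{SU}$ is a reversed edge. Let a bar denote entrywise absolute values. Then $z_k-B^-e_k$ is dominated entrywise by column $k$ of $\overline{B^-}\sum_{n\ge1}\overline B^{\,n}$, a matrix that does not depend on $k$. Therefore,
\begin{equation}\label{eq:sums}
\sum_k|r_k|^2\le4\|B^-\|_F^2, \qquad \sum_k|z_k-B^-e_k|^2\le4\theta^2\|B^-\|_F^2 .
\end{equation}

The variances of $a^\top\xi_U$ explained by unrestricted and by linear regression on $Y$ are
\[
m_k=\|\Pi(a^\top\xi_U)\|_2^2 \qquad\text{and}\qquad \ell_k=(wa)^\top(\Id+ww^\top)^{-1}wa .
\]
Both are $O(\theta^2)$, and $|a|^2=1+O(\theta)$. So for small $\theta$,
\begin{equation}\label{eq:logv}
\log v_j=\log\frac{|a|^2-m_k}{|a|^2-\ell_k}=-(m_k-\ell_k)(1+O(\theta)), \qquad m_k\ge\ell_k .
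\end{equation}
Put $\epsilon_k=(\omega_0(\theta)+\theta)|z_k|+\theta|r_k|+|z_k-B^-e_k|$. Lemma \ref{lem:channel} and $|wa-z_k|\le2\theta|r_k|$ give
\[
\Big|\sqrt{m_k}-\Big(\sum_iI_i(B^-_{ik})^2\Big)^{1/2}\Big|\le C\epsilon_k, \qquad \big|\sqrt{\ell_k}-|B^-e_k|\big|\le C\epsilon_k .
\]
Thus $m_k-\ell_k$ differs from $\sum_i(B^-_{ik})^2(I_i-1)$ by at most $C\epsilon_k(|B^-e_k|+\epsilon_k)$. By \eqref{eq:sums} and Cauchy--Schwarz, these errors sum to at most $C(\omega_0(\theta)+\theta)\|B^-\|_F^2$. Together with \eqref{eq:v} and \eqref{eq:logv}, this proves the theorem.

For the corollary, let $W_\pi$ be the reward collected by $\pi$, let $W$ be the total reward, and put $\omega_*=2\omega(\theta)/\min_j(I_j-1)$. The theorem gives $|\Delta_\pi+W_\pi|\le\omega_*W$. A causal order $\pi$ of $\hat G$ minimizes the gap, so comparison with the order $p,\ldots,1$ gives $W-W_\pi\le2\omega_*W$. A common factor in the coefficients leaves each edge's share of $W$ unchanged, while $\omega_*\to0$ with the factor. Eventually, then, $j$ precedes $k$ in every causal order of $\hat G$ for each true edge $k\to j$. This means that $j$ is an ancestor of $k$ in $\hat G$. \qed

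\subsection{Proof of Proposition \ref{prop:bound}}
We may assume that all $D_j$ are finite. Since $Q$ is orthogonal and the Gaussian law maximizes entropy for a given variance,
\begin{equation}\label{eq:chain}
\sum_jh(\xi_j)=\sum_jh(Z_j\mid Z_{<j})\le\frac12\sum_j\EE\big[\log\big(2\pi e\Var(Z_j\mid Z_{<j})\big)\big]\le\frac12\sum_j\log(2\pi e\,v_j).
\end{equation}
By \eqref{eq:v}, this is the bound. Equality forces each $Z_j$ to be Gaussian given $Z_{<j}$. Suppose that $Z_{<j}$ involves only Gaussian errors, which is vacuous for $j=1$. Then $Z_j$ is independent of $Z_{<j}$, since it is uncorrelated with it. So $Z_j$ is Gaussian, and by Cram\'er's theorem it involves only Gaussian errors. By induction, and as $Q$ is invertible, all $D_j$ vanish. \qed

\subsection{Proof of Theorem \ref{theo:strong}}
Entropy is bounded from below in terms of Fisher information. We therefore show that, for most $j$, $v_j$ is essentially at most the inverse of a conditional Fisher information of slightly smoothed data. This is Lemma \ref{lem:key}, and Lemma \ref{lem:lev} verifies its hypothesis. Limits are for $p\to\infty$ along arbitrary sequences satisfying the hypotheses, so they hold uniformly.

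Let $M=(\Id-B)/\tau$, and let $P_j$ be the orthogonal projection onto $V_j=\mathrm{span}(q_1,\ldots,q_j)$. This space is spanned by the rows $\pi(1),\ldots,\pi(j)$ of $M^{-1}$. Hence
\begin{equation}\label{eq:geom}
V_j=\mathrm{span}\big(Me_{\pi(j+1)},\ldots,Me_{\pi(p)}\big)^\perp, \qquad q_j=\pm P_jMe_{\pi(j)}/|P_jMe_{\pi(j)}| .
\end{equation}
By \ref{ass:coef}, there is $\nu=\nu_p\to0$ such that every row and column $u$ of $M$ is \emph{admissible} in the following sense. Its entries are independent, and $\Cov(u)=\Gamma/p$ with $\Gamma=\mathrm{diag}(\gamma_i)\preceq\Id$. They are centered with $\EE[u_i^4]\le\nu/p$, except for at most one, which is deterministic and at most $\nu$ in absolute value.

Let $A$ be a symmetric random matrix independent of an admissible $u$. Computing the variance of the quadratic form in the centered entries, and bounding the terms with the deterministic entry separately, gives
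\begin{equation}\label{eq:quad}
\Big\|u^\top Au-\frac{\tr(\Gamma A)}p\Big\|_2\le\frac{\sqrt2}p\big(\EE\|\Gamma^{1/2}A\Gamma^{1/2}\|_F^2\big)^{1/2}+(\sqrt\nu+2\nu+\nu^2)\max_{i,l}\|A_{il}\|_2 .
\end{equation}
In particular, the right-hand side is $o(1)$ if $\|A\|\le1$.

\begin{lemm}\label{lem:lev}
Fix $\eta\in(0,1)$. Let $S\subseteq\{1,\ldots,p\}$ and $k$ be deterministic with $|S\cap(k,p]|\ge\eta p$. Let $L$ consist of the columns of $M$ outside $S$, and let $P$ project onto the orthogonal complement of their span. With probability tending to one,
\[
\frac1p\sum_{i>k}P_{ii}\ge\frac\eta2e^{-1/(c_0\eta)} .
\]
\end{lemm}

\begin{proof}
We use the standard leave-one-out method for resolvents \citep{bai}. Fix $\lambda\in(0,\eta)$ and put
\[
R=\lambda(\lambda\Id+LL^\top)^{-1}, \qquad \tilde R=\lambda(\lambda\Id+L^\top L)^{-1}, \qquad \zeta=\tr(\tilde R)/p .
\]
As $L$ has full column rank, $R\succeq P$ and $\tr(R-P)=p\zeta$. Let $x_i=R_{ii}$. Let $y_l=\tilde R_{ll}$ for $l\notin S$ and $y_l=0$ for $l\in S$. All these lie in $[0,1]$. For $l<i$, put $\gamma_{il}=p\Var(M_{il})\in[c_0,1]$.

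For $l\notin S$ and $u=Me_l$, the Schur complement formula gives $y_l(\lambda+u^\top R^{(l)}u)=\lambda$, where $R^{(l)}$ is $R$ computed without column $l$. This matrix is independent of $u$, and $R^{(l)}-R$ is positive semidefinite with rank and norm at most one. By \eqref{eq:quad}, and by the same argument for rows,
\begin{equation}\label{eq:self}
y_l\Big(\lambda+\frac1p\sum_{i>l}\gamma_{il}x_i\Big)=\lambda\mathbf 1_{\{l\notin S\}}+\tilde\epsilon_l, \qquad x_i\Big(\lambda+\frac1p\sum_{l<i}\gamma_{il}y_l\Big)=\lambda+\epsilon_i,
\end{equation}
where $\max_i\EE[|\epsilon_i|+|\tilde\epsilon_i|]\to0$. For $0\le m\le p$, define
\[
F_m=\lambda+\frac1p\sum_{i>m}x_i, \qquad \tilde F_m=\lambda+\frac1p\sum_{l\le m}y_l, \qquad \alpha_m=\frac{|S\cap(m,p]|}p .
\]
Sum both equations in \eqref{eq:self} over the indices above $m$ and subtract. The terms with $m<l<i$ cancel, and uniformly in $m$,
\[
\lambda(F_m-\lambda)-\lambda(\zeta+\lambda-\tilde F_m)+\frac1{p^2}\sum_{l\le m<i}\gamma_{il}x_iy_l=\lambda\alpha_m+o_P(1).
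\]
The last term on the left is at most $(F_m-\lambda)(\tilde F_m-\lambda)$. Hence $F_m\tilde F_m\ge\lambda(\lambda+\zeta+\alpha_m)-o_P(1)$. The second equation in \eqref{eq:self} also gives $c_0x_i\tilde F_{i-1}\le\lambda+|\epsilon_i|$. Since $F_i,\tilde F_i\ge\lambda$, we obtain, uniformly in $i$,
\[
p\log\frac{F_{i-1}}{F_i}\le\frac{x_i}{F_{i-1}}+\frac1{p\lambda^2}\le\frac1{c_0(\lambda+\zeta+\alpha_{i-1})}+\frac{|\epsilon_i|}{c_0\lambda^2}+o_P(1).
\]
We sum over $i\le m$, using that $\alpha_i$ is nonincreasing and $F_0\ge\tr(P)/p=|S|/p\ge\eta$:
\[
\log\frac\eta{F_m}\le\frac1{c_0(\lambda+\zeta+\alpha_m)}+o_P(1).
\]
For $m=p$, this gives $\lambda+\zeta\le1/(c_0\log(\eta/\lambda))+o_P(1)$. For $m=k$, it gives $F_k\ge\eta e^{-1/(c_0\eta)}-o_P(1)$. Finally, $p^{-1}\sum_{i>k}P_{ii}\ge F_k-\lambda-\zeta$, and we choose $\lambda$ small.
\end{proof}

\begin{lemm}\label{lem:lip}
Let $x\in\RR^p$ have independent entries whose squares are uniformly integrable over all entries and all $p$. If $F$ is $1$-Lipschitz, then $\Var(F(x))=o(p)$.
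\end{lemm}

\begin{proof}
Fix $\delta>0$. Clipping the entries to $[-K,K]$, for a suitable $K=K(\delta)$, changes $F(x)$ by at most $\delta\sqrt p$ in $L^2$. Let $d_H$ be the Hamming distance and $c=K^2/(\delta\sqrt p)$. On the cube $[-K,K]^p$,
\[
|y-z|\le2K\sqrt{d_H(y,z)}\le\delta\sqrt p+c\,d_H(y,z).
\]
So $\tilde F(y)=\min_z\{F(z)+c\,d_H(y,z)\}$, with $z$ ranging over the cube, is within $\delta\sqrt p$ of $F$ there. One entry changes $\tilde F$ by at most $c$, so Efron--Stein bounds its variance by $pc^2$. The standard deviation of $F(x)$ is thus at most $2\delta\sqrt p+K^2/\delta$.
\end{proof}

Next, we collect facts on Gaussian smoothing. Fix $\eps\in(0,1)$ and a subspace $V$ with projection $P$. Let $N\sim\mathcal N(0,\Id)$ be independent of $\xi$. For a diagonal matrix $T$ with $\eps\Id\preceq T\preceq2\eps\Id$, put
\[
x=\xi+T^{1/2}N, \qquad Y=Px, \qquad W=T^{-1/2}N .
\]
Let $f$ be the density of $Y$ on $V$. Define $H(\cdot)=-\log f(P\,\cdot)$ on $\RR^p$, $\psi=\nabla H$ and $A=\nabla^2H$. We evaluate $\psi$ and $A$ at $Y$ unless stated otherwise. Shifting the Gaussian vector gives, for $z\in\RR^p$,
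\begin{equation}\label{eq:shift}
f(Y-Pz)/f(Y)=\EE\big[\exp(z^\top W-z^\top T^{-1}z/2)\mid Y\big].
\end{equation}
Differentiating at $z=0$ yields
\begin{equation}\label{eq:tweedie}
\psi=\EE[W\mid Y], \qquad A=T^{-1}-\Cov(W\mid Y)\preceq\Id/\eps, \qquad J_T:=\EE[\psi\psi^\top]=\EE[A].
\end{equation}
In particular, $z^\top Az'$ is bounded in $L^4$ by a constant depending only on $\eps$, for all unit vectors $z,z'$. If independent Gaussian noise is added, the new $\psi$ is a conditional expectation of the old one. So the Fisher information $J_T$ decreases in $T$.

\begin{lemm}\label{lem:key}
Fix $a>0$. Let $V$ be deterministic, and let $u$ be admissible and independent of $(\xi,N)$, with $Pu\ne0$ and $\tr(\Gamma P)\ge ap$. For a unit vector $q\in V$, put
\[
v(q)=\EE\big[\Var\big(q^\top\xi\mid(P-qq^\top)\xi\big)\big].
\]
Then $q=Pu/|Pu|$ satisfies $v(q)\,q^\top J_{2\eps\Id}\,q\le1+o_P(1)$.
\end{lemm}

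\begin{proof}
Constants $C$ now depend only on $\eps$.

\emph{Step 1: choice of the smoothing.} Consider $T_t=\eps\Id+t\Gamma$ for $t\in[0,\eps]$. Let $h(t)$ be the entropy of the corresponding $Y$, and put $\varphi(t)=\tr(\Gamma J_{T_t})/p\in[0,1/\eps]$. The identities of de Bruijn and McKean \citep{stam,mckean} take the form
\begin{equation}\label{eq:heat}
h'(t)=\frac p2\varphi(t), \qquad \varphi'(t)=-\frac1p\EE\|\Gamma^{1/2}A\Gamma^{1/2}\|_F^2 .
\end{equation}
Indeed, let $\partial_i$ be the derivative along $Pe_i$ and $\mathcal D=\partial_t-\frac12\sum_i\gamma_i\partial_i^2$. Then $\mathcal Df=0$, and hence
\[
\mathcal D(-f\log f)=\frac12\sum_i\gamma_i\frac{(\partial_if)^2}f, \qquad \mathcal D\frac{(\partial_lf)^2}f=-f\sum_i\gamma_i(\partial_i\partial_l\log f)^2 .
\]
Integration over $V$ gives \eqref{eq:heat}. All terms are integrable, since by \eqref{eq:shift} the derivatives of $f$ divided by $f$ are conditional means of polynomials in $W$, and $|\log f|$ grows at most quadratically.

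Fix $\delta\in(0,\eps/2)$. The integral of $(\varphi(t)-\varphi(t+\delta))/\delta+|\varphi'(t)|$ over $[0,\eps/2]$ is at most $2/\eps$. So there is $t\in[0,\eps/2]$ with
\begin{equation}\label{eq:good}
\varphi(t)-\varphi(t+\delta)\le C\delta, \qquad \EE\|\Gamma^{1/2}A\Gamma^{1/2}\|_F^2\le Cp .
\end{equation}
From now on, $T=T_t$.

\emph{Step 2: concentration of $\psi^\top\Gamma W$.} Let $x'=\xi+T_{t+\delta}^{1/2}N$, with the same $N$ as in $x$. The function $H_0=H-\frac12\dim(V)\log(2\pi\eps)$ is nonnegative, and its Hessian is at most $\Id/\eps$. Hence $|\nabla H_0|^2\le2H_0/\eps$, so $\sqrt{H_0}$ is $C$-Lipschitz. The Gaussian entropy bound gives $\EE[H_0(x)]\le Cp$, and the Lipschitz property extends this to $x'$. At both points, Lemma \ref{lem:lip} therefore yields
\begin{equation}\label{eq:Hconc}
\EE|H-\EE[H]|\le4\big(\Var(\sqrt{H_0})\,\EE[H_0]\big)^{1/2}=o(p).
\end{equation}
The bound on the Hessian also shows that
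\[
\Lambda:=H(x)+\psi^\top(x'-x)+\frac{|x'-x|^2}{2\eps}-H(x')\ge0 .
\]
We have $x'-x=\frac\delta2\Gamma W+\Omega N$ with $\|\Omega\|\le C\delta^2$. Thus
\begin{equation}\label{eq:pathwise}
\frac\delta2\psi^\top\Gamma W=H(x')-H(x)+\Lambda+\Lambda', \qquad \EE|\Lambda'|\le C\delta^2p .
\end{equation}
The left-hand side has mean $\delta p\varphi(t)/2$. By Gibbs' inequality, \eqref{eq:heat} and \eqref{eq:good},
\[
\EE[H(x')-H(x)]\ge h(t+\delta)-h(t)\ge\delta p\varphi(t)/2-C\delta^2p .
\]
It follows that $\EE[\Lambda]\le C\delta^2p$. Since $\Lambda\ge0$, \eqref{eq:Hconc} and \eqref{eq:pathwise} give
\[
\EE\big|\psi^\top\Gamma W/p-\varphi(t)\big|\le C\delta+o(1).
\]

\emph{Step 3: concentration of the curvature.} By conditioning on $Y$, the same bound holds with $\psi^\top\Gamma\psi$ in place of $\psi^\top\Gamma W$. By \eqref{eq:tweedie},
\[
\tr(\Gamma A)=\psi^\top\Gamma\psi+\EE\big[\tr(\Gamma T^{-1})-W^\top\Gamma W\mid Y\big],
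\]
and the last term has second moment at most $Cp$. With \eqref{eq:quad} and \eqref{eq:good}, we get $\EE|u^\top Au-\varphi(t)|\le C\delta+o(1)$. Letting $\delta\to0$ slowly, we obtain a deterministic $t=t_p$ for which this expectation tends to zero.

By \eqref{eq:quad}, $|Pu|^2\ge a-o_P(1)$. Moreover, $A=PAP$ and $\EE[u^\top Au\mid u]=u^\top J_Tu$. With $\iota=q^\top J_Tq$, we conclude that
\[
\EE\big[|q^\top Aq-\iota|\ \big|\ u\big]\le\frac2{|Pu|^2}\,\EE\big[|u^\top Au-\varphi(t)|\ \big|\ u\big]=o_P(1).
\]

\emph{Step 4: a predictor.} It now suffices to treat deterministic unit vectors $q\in V$ for which $g(\cdot)=q^\top A(\cdot)q-\iota$ satisfies $\|g(Y)\|_1\to0$. Boundedness in $L^4$ then gives $\|g(Y)\|_2\to0$. Put $Z=q^\top Y$ and $Y_0=Y-Zq$. Since $\EE[Z\,q^\top\psi]=\EE[Z\,q^\top W]=1$ and $\EE[Z^2]\le3$, we have $\iota\ge1/3$. Further,
\[
q^\top\psi(Y)-q^\top\psi(Y_0)=\iota Z+\int_0^Zg(Y-sq)\,ds .
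\]
By \eqref{eq:shift} and Cauchy--Schwarz, $\EE|g(Y-sq)|\le e^{s^2/(2\eps)}\|g(Y)\|_2$. Thus $\int_{-K}^K|g(Y-sq)|\,ds\to0$ in $L^1$ for every $K$. As $\PP(|Z|>K)\le3/K^2$, the integral in the display is $o_P(1)$. Hence
\[
\hat Z:=-q^\top\psi(Y_0)/\iota=Z-R+o_P(1), \qquad R=q^\top\psi(Y)/\iota, \qquad \EE[R^2]=1/\iota .
\]
Let $[\,\cdot\,]_K$ denote clipping to $[-K,K]$. By bounded convergence,
\[
\|Z-[\hat Z]_K\|_2\le\|Z-[Z-R]_K\|_2+o(1)\le\iota^{-1/2}+\|(|Z|-K)_+\|_2+o(1).
\]
The term $\|(|Z|-K)_+\|_2$ tends to zero as $K\to\infty$, uniformly in $p$ and $q$. To see this, split each entry of $x$ into a centered bounded part and a centered part of small variance. This splits $Z=q^\top x$ into a variable with bounded fourth moment and one of small variance.

Since $\hat Z$ is a function of $Y_0$ and $\iota\le1/\eps$, we get $\iota\,\EE[\Var(Z\mid Y_0)]\le1+o(1)$. Finally,
\[
v(q)=\EE[\Var(Z\mid Y_0,N)]\le\EE[\Var(Z\mid Y_0)] \qquad\text{and}\qquad q^\top J_{2\eps\Id}\,q\le\iota . \qedhere
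\]
\end{proof}

We can now prove the theorem. Fix $\eps$ and, for given $B$ and $\pi$, let $\tilde Z=Q(\xi+\sqrt{2\eps}N)$. Let $\iota_j=q_j^\top J_{2\eps\Id}\,q_j\le1/\eps$, computed for $V=V_j$. This is the expected Fisher information of the law of $\tilde Z_j$ given $\tilde Z_{<j}$. A density with Fisher information $I$ has entropy at least $\frac12\log(2\pi e/I)$ \citep{stam}. By Jensen's inequality and the chain rule,
\[
\frac12\sum_j\log\frac{2\pi e}{\iota_j}\le\sum_jh(\tilde Z_j\mid\tilde Z_{<j})=\sum_jh(\xi_j+\sqrt{2\eps}N_j).
\]
With $D_j^\eps=\frac12\log(2\pi e)-h(\xi_j+\sqrt{2\eps}N_j)$ and \eqref{eq:v}, this gives
\begin{equation}\label{eq:final}
\Delta_\pi\le-\sum_jD_j^\eps+\frac12\sum_j\log^+(v_j\iota_j).
\end{equation}

Each term of the last sum is at most $\log(1/\eps)$. Condition on $\pi$, and consider $k=\pi(j)$ with $n_k\ge\eta p$. By \eqref{eq:geom}, the column $u=Me_k$ is independent of $V_j$, and its matrix $\Gamma$ has $\gamma_i\ge c_0$ for $i>k$. Lemma \ref{lem:lev} with $S=\{\pi(1),\ldots,\pi(j)\}$ gives $\tr(\Gamma P_j)\ge ap$ with probability tending to one, for some $a=a(\eta,c_0)>0$. Applying Lemma \ref{lem:key} conditionally on $V_j$, we find $\EE[\log^+(v_j\iota_j)\mid\pi]\to0$, uniformly over these $j$. By \ref{ass:order}, the last sum in \eqref{eq:final} has expectation $o(p)$.

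The divergence of $\xi_j+\sqrt{2\eps}N_j$ from $\mathcal N(0,1)$ equals $D_j^\eps+\eps$. Hence $D_j^\eps\ge-\eps$, and lower semicontinuity of the divergence gives $\liminf_{\eps\to0}D_j^\eps\ge D_j$ for each of the finitely many laws. Letting $p\to\infty$ and then $\eps\to0$ in \eqref{eq:final}, and using Proposition \ref{prop:bound} for the lower bound, proves both claims. \qed

\subsection{Proof of Proposition \ref{prop:het}}
As in \eqref{eq:v}, $\Delta_\pi^{\mathrm{het}}=\frac12\sum_j\EE[\log\Var(Z_j\mid Z_{<j})]$. The two inequalities follow from \eqref{eq:chain} and Jensen's inequality. By strict concavity of the logarithm, $\Delta_\pi^{\mathrm{het}}=0$ if and only if $\EE[Z_j\mid Z_{<j}]=0$ and $\EE[Z_j^2\mid Z_{<j}]=1$ for all $j$.

Consider $j=p$. The condition on the mean says that $\pi(p)$ is removable. In cases (i) and (iii), $Z_p$ is independent of $Z_{<p}$, so the second condition holds as well. In case (ii), $Z_p$ is a multiple of $R=U/a-\tilde U/\tilde a$ for a matched pair as in \eqref{eq:match}. Near zero, $g=\phi'/(a\phi)=\tilde\phi'/(\tilde a\tilde\phi)$, and differentiation gives
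\[
\EE\big[R^2e^{\mathrm it(U+\tilde U)}\big]=-g'(t)\,(1/a+1/\tilde a)\,\phi(t)\tilde\phi(t).
\]
If $\EE[R^2\mid U+\tilde U]$ is constant, then $g'=-1$ near zero. So both variables are Gaussian, and (iii) applies. Induction, as for Theorem \ref{theo:ties}(a), completes the proof. \qed

\end{document}
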